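# A generic turnpike dichotomy for smooth discrete time zero-sum games with contracting dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time zero-sum games in pure open-loop strategies, with a $C^2$ cost and a contracting $C^2$ state equation in $\mathbb R^d$. Neither convexity-concavity nor the existence of a stationary saddle point is assumed. Suppose that the control sets are compact and have no corners; closed manifolds of positive dimension and balls of dimension at least two are examples. We prove that, after almost any polynomial in the controls of degree at most $8d+5$ is added to the cost, either the duality gap grows linearly with the horizon or one steady state is a turnpike for all approximate solutions, with an exponential rate for exact ones. On closed smooth manifolds this dichotomy holds for an open and dense set of costs in every $C^r$ topology, $2\le r\le\infty$. For control sets with finitely many corners and a random power series as the perturbation, a player can keep oscillating only against a bang-bang opponent.

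*2020 Mathematics Subject Classification.* 49J99, 91A05, 91A25, 91A50.

*Key words and phrases.* Approximate solution, entropy, generic property, turnpike property, zero-sum game.

## 1. Introduction

A turnpike theorem says that the solutions of a dynamic optimization problem on a long interval stay, most of the time, near a regime which does not depend on the interval or on the boundary data [15, 20, 23]. For one decision maker and a nonconvex cost this regime need not be a steady state. Periodic regimes occur, and they survive perturbations of the cost [1]. Their genericity is the subject of Mañé's conjecture [13], which was recently proved in the $C^2$ topology [9]; see [5] for the corresponding result in ergodic optimization.

For open-loop games, the turnpike theorems known to us start from a hypothesis which singles out a stationary regime. It may be convexity-concavity [12, 19, 22, 24], monotonicity [3, 4] or strict dissipativity [10]. The closest work is that of Zaslavski [25], who treats continuous zero-sum games on compact metric spaces without convexity. He assumes that each player has a constant strategy which is optimal, up to a bounded error, on all intervals. He then proves that the turnpike property is generic among the games with this property.

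Here we show that, for typical smooth games with contracting dynamics and no corners, his assumption follows from the mere existence of approximate solutions. Periodic, quasi-periodic and chaotic turnpikes are thus all exceptional in this class, in contrast with the case of one player.

Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ be nonempty compact sets, and put $Z=X\times Y$. Let $D\subset\mathbb R^{m+n}$ be a compact convex set whose interior contains $Z$. Let $\Xi\subset\mathbb R^d$, $d\ge1$, be a compact convex set with nonempty interior. Maps of class $C^r$ on these sets are restrictions of $C^r$ maps on the whole space. Throughout the paper $G:\Xi\times D\to\Xi$ is a fixed $C^2$ map such that, for some norm on $\mathbb R^d$ and some $\lambda\in(0,1)$,

$$\|\partial_\xi G(\xi,z)\|\le\lambda\quad\text{for all }(\xi,z)\in\Xi\times D. \tag{1.1}$$

Let $f\in C^2(\Xi\times D)$. In the game on $[0,T]$ with initial state $\xi\in\Xi$, the first player chooses $x=\{x_i\}_{i=0}^T\subset X$ and the second chooses $y=\{y_i\}_{i=0}^T\subset Y$. We write $z_i=(x_i,y_i)$. The first player pays the second

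$$J_T(\xi,x,y)=\sum_{i=1}^Tf(\xi_i,z_i),\qquad \xi_0=\xi,\quad \xi_{i+1}=G(\xi_i,z_i). \tag{1.2}$$

The payoff of [25] is the special case

$$\Xi=D,\qquad G(\xi,z)=z,\qquad J_T=\sum_{i=1}^Tf(z_{i-1},z_i). \tag{1.3}$$

Following [25], for $M\ge0$ we call a pair $(x,y)$ *$(f,M)$-good* from $\xi$ if

$$J_T(\xi,x,y')-M\le J_T(\xi,x,y)\le J_T(\xi,x',y)+M$$

whenever $x'$ agrees with $x$, and $y'$ with $y$, at the times $0$ and $T$. Saddle points, with free or with fixed endpoints, are $(f,0)$-good.

A sequence of $(f,M_j)$-good pairs on intervals $[0,T_j]$, from arbitrary initial states, is *asymptotically optimal* if $T_j\to\infty$ and $M_j/T_j\to0$. Denote by $\mathcal U$ the set of all $f\in C^2(\Xi\times D)$ which have no asymptotically optimal sequence. The *duality gap* is

$$\Gamma_T(\xi)=\min_x\max_yJ_T(\xi,x,y)-\max_y\min_xJ_T(\xi,x,y).$$

We identify a point with the corresponding constant sequence. For $z_*=(x_*,y_*)\in Z$ let $\xi_*$ be the fixed point of $G(\cdot,z_*)$, and put $f_*=f(\xi_*,z_*)$. Given $c\ge0$, we call $z_*$ a *$c$-saddle* of $f$ if there is a constant $C_0$ such that, for all $T,\xi,x,y$,

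$$\begin{aligned}
J_T(\xi,x,y_*)&\ge Tf_*+c\sum_{i=1}^T|x_i-x_*|^2-C_0,\\
J_T(\xi,x_*,y)&\le Tf_*-c\sum_{i=1}^T|y_i-y_*|^2+C_0.
\end{aligned} \tag{1.4}$$

Let $\mathcal A$ be the set of all $f\in C^2(\Xi\times D)$ which have a $0$-saddle. Let $\mathcal H\subset\mathcal A$ be the set of those which have a $c$-saddle for some $c>0$. In the case (1.3), membership in $\mathcal A$ is the standing assumption of [25], and membership in $\mathcal H$ implies the asymptotic turnpike property defined there.

**Proposition 1.1.** *Let $\xi\in\Xi$. Then $f\in\mathcal U$ if and only if $\liminf_{T\to\infty}\Gamma_T(\xi)/T>0$. The set $\mathcal U$ is open, even for the uniform norm. If $f\in\mathcal A$, then there is $M$ such that $(f,M)$-good pairs exist for all intervals, initial states and endpoints. In particular, $\mathcal A\cap\mathcal U=\emptyset$.*

We say that $X$ has *finitely many corners* if it is the union of a finite set $X_0$, whose points are called corners, and countably many $C^2$ submanifolds of $\mathbb R^m$ of positive dimension and without boundary. It has *no corners* if this holds with $X_0=\emptyset$. The same terms, with a set $Y_0$, apply to $Y$. Compact semialgebraic sets have finitely many corners; for a polytope one can take the vertices. Closed $C^2$ manifolds of positive dimension have no corners. Neither do closures of bounded $C^2$ domains of dimension at least two.

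Let $\mathcal P_N$ be the space of real polynomials $V(x,y)$ of degree at most $N$, with Lebesgue measure. We regard $V$ as a cost which does not depend on $\xi$. Our main result is the following.

**Theorem 1.2.** *Assume that $X$ and $Y$ have no corners. Let $f\in C^2(\Xi\times D)$ and $N\ge8d+5$. Then $f+V\in\mathcal U\cup\mathcal H$ for almost every $V\in\mathcal P_N$.*

For such a cost $f+V$, therefore, a duality gap which is sublinear along one sequence of horizons is in fact bounded, and the game has a $c$-saddle with $c>0$. The next theorem shows that this point is the turnpike. It holds for arbitrary compact $X$ and $Y$.

**Theorem 1.3.** *Let $z_*$ be a $c$-saddle of $f\in C^2(\Xi\times D)$ with $c>0$. There are $C>0$ and $\vartheta\in(0,1)$ such that, for all $T\ge1$ and $M\ge0$, every $(f,M)$-good pair on $[0,T]$, from any initial state, satisfies*

$$\sum_{i=0}^T\big(|z_i-z_*|^2+|\xi_i-\xi_*|^2\big)\le C(1+M), \tag{1.5}$$

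$$|z_i-z_*|+|\xi_i-\xi_*|\le C\big(\sqrt M+\vartheta^i+\vartheta^{T-i}\big),\qquad 0\le i\le T. \tag{1.6}$$

*The constants depend on $f$ only through $c$ and an upper bound for $\|f\|_{C^2}$.*

**Theorem 1.4.** *Let $X$ and $Y$ be compact $C^\infty$ submanifolds of positive dimension without boundary, and let $2\le r\le\infty$. Then $\mathcal H$ is open in $C^2(\Xi\times D)$, and the $C^r$ functions in $\mathcal U\cup\mathcal H$ form an open and dense subset of $C^r(\Xi\times D)$. Moreover, for each $f\in C^2(\Xi\times D)$, the set of potentials $V\in C^r(D)$ with $f+V\in\mathcal U\cup\mathcal H$ is open and dense in $C^r(D)$.*

This is a two-player counterpart of Mañé's conjecture, valid in every $C^r$ topology with $r\ge2$, in which steady states take the place of periodic orbits. It does not contain the one-player problem, because both manifolds must have positive dimension.

Corners do allow robust oscillations, as we show in Section 11. The last theorem says that, typically, these require one of the players to stay at the corners. For a strategy $x$ on $[0,T]$ put

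$$\operatorname{osc}(x)=\frac1T\sum_{i=0}^{T-1}|x_{i+1}-x_i|,\qquad \operatorname{dev}(x)=\frac1T\sum_{i=0}^{T-1}\operatorname{dist}(x_i,X_0),$$

where the distance to the empty set is $1$. Define $\operatorname{osc}(y)$ and $\operatorname{dev}(y)$ in the same way, using $Y_0$.

**Theorem 1.5.** *Assume that $X$ and $Y$ have finitely many corners, and let $f\in C^2(\Xi\times D)$. Let $V=\sum_\kappa a_\kappa z^\kappa$ be a random power series in all the monomials. Assume that its coefficients are independent, that each has a density, and that $\sum_\kappa|a_\kappa|\,\|z^\kappa\|_{C^2(D)}<\infty$ almost surely. Then, with probability one, every asymptotically optimal sequence $(x^j,y^j)$ for $f+V$ has the following properties:*

(i) *$\min\{\operatorname{osc}(x^j),\operatorname{dev}(y^j)\}\to0$ and $\min\{\operatorname{osc}(y^j),\operatorname{dev}(x^j)\}\to0$;*

(ii) *if $f+V\notin\mathcal H$, then $\min\{\operatorname{dev}(x^j),\operatorname{dev}(y^j)\}\to0$.*

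All these results concern pure open-loop strategies. We make no assertion about mixed or feedback strategies for costs in $\mathcal U$.

The proof of Theorem 1.2 starts from the classical interchangeability of saddle points [2]. Since the game is autonomous, a long-run optimal strategy of one player has to be a best reply to every time shift of the other player's strategy. This overdetermines the first order conditions. For example, take two cycles through $k$ and $l$ distinct points of manifolds $X$ and $Y$. They depend on $k\dim X+l\dim Y$ parameters and must satisfy $kl(\dim X+\dim Y)$ equations. The two numbers agree only if $k=l=1$.

We extend this count to arbitrary sequences by means of a connected bipartite graph. One difficulty remains: the state remembers the whole past, and finitely many control values can be arranged in uncountably many ways, each with its own exceptional set of perturbations. It is removed by an entropy argument (Lemma 5.2).

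Section 2 collects elementary estimates, and Proposition 1.1 is deduced from them in Section 3. Sections 4–6 prepare the proof of Theorem 1.2. The four theorems are proved in Sections 7–10, and the examples of Section 11 show the role of the hypotheses.

## 2. Auxiliary results

We give $D^{\mathbb Z}$ the product topology and denote by $\sigma$ the shift, $(\sigma z)_i=z_{i+1}$. Intervals of time consist of integers. When $J_T$ is applied to a two-sided sequence, it is applied to its restriction to $[0,T]$. The letter $C$ denotes constants which may change from line to line.

By (1.1), each $z\in D^{\mathbb Z}$ determines a unique solution $\{\xi_i(z)\}_{i\in\mathbb Z}\subset\Xi$ of the state equation. It also determines a unique bounded sequence of covectors $p_i=p_i(z)$ such that

$$p_i=\partial_\xi f(\xi_i,z_i)+p_{i+1}\,\partial_\xi G(\xi_i,z_i). \tag{2.1}$$

Put

$$E_f(z)=\partial_zf(\xi_0,z_0)+p_1\,\partial_zG(\xi_0,z_0).$$

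This covector depends linearly on $f$. If $V$ does not depend on $\xi$, then

$$E_{f+V}(z)=E_f(z)+dV(z_0). \tag{2.2}$$

For sequences $z,z'$ which differ at finitely many times, put

$$\Delta(z',z)=\Delta_f(z',z)=\sum_{i\in\mathbb Z}\big[f(\xi_i(z'),z_i')-f(\xi_i(z),z_i)\big].$$

The series converges geometrically, and $\Delta(z'',z)=\Delta(z'',z')+\Delta(z',z)$.

**Lemma 2.1.** *There is a constant $K$, depending on $f$ only through an upper bound for $\|f\|_{C^2}$, with the following properties.*

(i) *If $z=z'$ on $(0,T)$, then $|J_T(\xi,z)-J_T(\xi',z')|\le K$ for all $\xi,\xi'\in\Xi$.*

(ii) *If $0\le s<t\le T$ and $z=z'$ outside $(s,t)$, then for all $\xi\in\Xi$*

$$|J_T(\xi,z')-J_T(\xi,z)-\Delta(z',z)|\le K(\lambda^s+\lambda^{T-t}).$$

(iii) *The derivative of $\Delta(z',z)$ with respect to $z_j'$ is $E_f(\sigma^jz')$. The map $E_f$ and its derivatives $\partial_kE_f$ with respect to $z_k$ are continuous on $D^{\mathbb Z}$. Furthermore, $|p_i|\le K$ and $|\partial_kE_f|\le K\lambda^{|k|}$, so that*

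$$|E_f(z)-E_f(w)|\le K\sum_k\lambda^{|k|}|z_k-w_k|. \tag{2.3}$$

(iv) *Let $I\subset\mathbb Z$ be finite. Suppose that $z'=z$ and $w'=w$ outside $I$, while $z=w$ and $z'=w'$ on $I$. Then*

$$|\Delta(z',z)-\Delta(w',w)|\le K\sum_{j\in I}\sum_{k\notin I}\lambda^{|j-k|}\,|z_j'-z_j|\,|z_k-w_k|.$$

*Proof.* In (i), the two states at time $i\in[1,T]$ differ by at most $\lambda^{i-1}\operatorname{diam}\Xi$, and only the last term of (1.2) involves different controls.

In (ii), the terms with $i\le s$ cancel in both differences. For $s<i\le T$, starting from $\xi$ instead of $\xi_0(z)=\xi_0(z')$ changes the $i$-th term by at most $C\lambda^i$. For $i>T$, the $i$-th term of $\Delta$ is at most $C\lambda^{i-t}$ in absolute value. Summation gives (ii).

For (iii), write $b_i=\partial_\xi f(\xi_i,z_i)$ and $A_i=\partial_\xi G(\xi_i,z_i)$. Then

$$p_1=\sum_{j\ge1}b_jA_{j-1}\cdots A_1.$$

This bounds $p_1$, and the chain rule gives the formula for the derivative of $\Delta$. Each $\xi_i(z)$ is a uniform limit of continuous functions of $z$. Its derivative $\partial_k\xi_i$ vanishes for $i\le k$ and equals $A_{i-1}\cdots A_{k+1}\partial_zG(\xi_k,z_k)$ for $i>k$. Hence $\partial_kb_i$ and $\partial_kA_i$ are continuous, vanish for $i<k$, and are bounded by $C\lambda^{i-k}$ for $i\ge k$. The series for $p_1$ may therefore be differentiated term by term, and

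$$|\partial_kp_1|\le C\sum_{j\ge1}\lambda^j\sum_{\max(1,k)\le i\le j}\lambda^{i-k}\le C\sum_{i\ge\max(1,k)}\lambda^{2i-k}\le C\lambda^{|k|}.$$

The assertions about $E_f$ follow, and (2.3) holds because $D$ is convex.

For (iv), apply (2.3) to the identity

$$\Delta(z',z)=\int_0^1\sum_{j\in I}E_f\big(\sigma^j(z+t(z'-z))\big)(z_j'-z_j)\,dt$$

and to its counterpart for $w,w'$. □

**Lemma 2.2.** *Let $c\ge0$. A point $z_*\in Z$ is a $c$-saddle of $f$ if and only if*

$$\Delta((x,y_*),z_*)\ge c\sum_i|x_i-x_*|^2,\qquad \Delta((x_*,y),z_*)\le-c\sum_i|y_i-y_*|^2 \tag{2.4}$$

*for all $x\in X^{\mathbb Z}$ and $y\in Y^{\mathbb Z}$ which differ from $x_*$ and $y_*$ at finitely many times. The set of functions having a $c$-saddle is closed in $C^2(\Xi\times D)$.*

*Proof.* By symmetry we consider only the first player. Assume (2.4). Given a strategy $x$ on $[0,T]$, let $\hat x$ equal $x$ on $(0,T)$ and $x_*$ elsewhere. By Lemma 2.1(i) and (ii),

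$$J_T(\xi,x,y_*)\ge J_T(\xi_*,\hat x,y_*)-K\ge Tf_*+\Delta((\hat x,y_*),z_*)-3K.$$

This gives (1.4).

Conversely, assume (1.4). After a shift, suppose that $x=x_*$ outside $(0,\ell)$. For $R\ge\ell$ let $\hat x$ consist of $q$ copies of this excursion, starting at the times $0,R,\dots,(q-1)R$. Inserting the copies one at a time and using Lemma 2.1(iv), we get

$$\Delta((\hat x,y_*),z_*)\le q\,\Delta((x,y_*),z_*)+Cq\lambda^{R-\ell}.$$

By (1.4) with $T=qR$ and Lemma 2.1(ii), the left side is at least $qc\sum_i|x_i-x_*|^2-C_0-2K$. Divide by $q$, let $q\to\infty$, and then let $R\to\infty$.

Finally, let $f_j\to f$, where $f_j$ has a $c$-saddle $z_*^j$. We may assume that $z_*^j\to z_*$. Fix a finite set of times and the values of $x$ on it, and let $x$ equal $x_*^j$ elsewhere. Passing to the limit in (2.4) shows that $z_*$ is a $c$-saddle of $f$. □

In particular, $\mathcal A$ and $\mathcal H$ are Borel sets.

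For a point $z\in D$ let $\bar\xi(z)$ be the fixed point of $G(\cdot,z)$, and put $\bar f(z)=f(\bar\xi(z),z)$. Applying (1.4) to constant strategies and letting $T\to\infty$, we see that a $c$-saddle satisfies

$$\bar f(x_*,y)+c|y-y_*|^2\le\bar f(z_*)\le\bar f(x,y_*)-c|x-x_*|^2,\qquad x\in X,\ y\in Y. \tag{2.5}$$

## 3. Proof of Proposition 1.1

Let $(x,y)$ be $(f,M)$-good from some state $\xi'$. By Lemma 2.1(i), all strategies $x',y'$, whatever their endpoints, satisfy

$$J_T(\xi,x,y')-M-K\le J_T(\xi',x,y)\le J_T(\xi,x',y)+M+K. \tag{3.1}$$

Thus $\Gamma_T(\xi)\le2M+2K$. Conversely, a minimax strategy and a maximin strategy form an $(f,\Gamma_T(\xi))$-good pair. This proves the first assertion.

Replacing $f$ by $g$ changes $\Gamma_T(\xi)/T$ by at most $2\sup|f-g|$, so $\mathcal U$ is open.

If $z_*$ is a $0$-saddle, then (1.4) and Lemma 2.1(i) show that every pair equal to $z_*$ on $(0,T)$ is $(f,C_0+2K)$-good. □

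## 4. Limits of good pairs

Let $(x^j,y^j)$ be an asymptotically optimal sequence for $f$, extended arbitrarily to elements of $Z^{\mathbb Z}$. Any weak limit point $(\mu,\nu)$ of the pairs

$$\mu_j=\frac1{T_j}\sum_{i=0}^{T_j-1}\delta_{\sigma^ix^j},\qquad \nu_j=\frac1{T_j}\sum_{i=0}^{T_j-1}\delta_{\sigma^iy^j}$$

is called a *limit pair* of $f$. It consists of shift-invariant probability measures on $X^{\mathbb Z}$ and $Y^{\mathbb Z}$. Every $f\notin\mathcal U$ has a limit pair.

A sequence $z=(x,y)\in Z^{\mathbb Z}$ is an *extremal* of $f$ if, for every $i$, the covector $E_f(\sigma^iz)$ vanishes on the velocity at $z_i$ of every $C^1$ curve in $Z$ which is defined on an open interval and passes through $z_i$. It is a *double extremal* if both $(x,y)$ and $(\sigma x,y)$ are extremals.

For one player it is classical that minimizing measures are supported by extremals [14]. The point of the next proposition is that, for two players, this holds on the whole product of the supports. The functions $U_N$ and $W_N$ used in the proof also occur, for games on finite graphs, in [16].

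**Proposition 4.1.** *Let $(\mu,\nu)$ be a limit pair of $f$.*

(i) *Every element of $\operatorname{supp}\mu\times\operatorname{supp}\nu$ is a double extremal of $f$.*

(ii) *If $\mu$ and $\nu$ are carried by the constant sequences, then $f\in\mathcal A$.*

*Proof.* Put $S_N(z)=J_N(\xi_0(z),z)$, and define continuous functions

$$U_N(x)=\max_{y\in Y^{\mathbb Z}}S_N(x,y),\qquad W_N(y)=\min_{x\in X^{\mathbb Z}}S_N(x,y).$$

We have $S_{N+N'}=S_N+S_{N'}\circ\sigma^N$, and $S_N(z)$ depends only on the terms $z_i$ with $i\le N$. Use a maximizer for $U_N(x)$ up to time $N$ and a shifted maximizer for $U_{N'}(\sigma^Nx)$ afterwards. Lemma 2.1(i) then gives

$$U_{N+N'}(x)\ge U_N(x)+U_{N'}(\sigma^Nx)-K. \tag{4.1}$$

Pass to a subsequence along which $(\mu_j,\nu_j)\to(\mu,\nu)$ and the payoffs of the good pairs, divided by $T_j$, converge to a number $v$. Inequality (3.1) holds for every $\xi$, so

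$$U_{T_j}(x^j)\le T_jv+o(T_j).$$

Fix $N$. For each $r\in[0,N)$ cut $[0,T_j]$ at the times congruent to $r$ modulo $N$, and apply (4.1). Adding the $N$ resulting inequalities, we obtain

$$N\,U_{T_j}(x^j)\ge\sum_{i=0}^{T_j-N}\big(U_N(\sigma^ix^j)-K\big)-C_N,$$

where $C_N$ does not depend on $j$. Divide by $T_j$ and pass to the limit. Together with the symmetric argument for $W_N$, this gives

$$\int U_N\,d\mu\le Nv+K,\qquad \int W_N\,d\nu\ge Nv-K\qquad\text{for all }N\ge1. \tag{4.2}$$

(i) The measure $\rho=\mu\otimes\nu$ is shift-invariant. Since $S_N(x,y)\ge W_N(y)$, it follows from (4.2) that

$$\int\big(U_N(x)-S_N(x,y)\big)\,d\rho\le2K\qquad\text{for all }N\ge1. \tag{4.3}$$

For $z=(x,y)$ let $h(z)$ be the maximum of $\Delta((x,y'),z)$ over all $y'\in Y^{\mathbb Z}$ which agree with $y$ at all nonzero times. The function $h$ is continuous and nonnegative.

Take $N=(q+1)R$. For $s=1,\dots,q$, replace $y_{sR}$ by a point which realizes $h(\sigma^{sR}z)$. If these replacements are made one at a time, Lemma 2.1(iv) shows that the $s$-th one contributes at least $h(\sigma^{sR}z)-C\lambda^R$ to $\Delta$. By Lemma 2.1(ii),

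$$U_N(x)-S_N(z)\ge\sum_{s=1}^qh(\sigma^{sR}z)-Cq\lambda^R-2K.$$

Integrating and using (4.3), we find that $\int h\,d\rho\le C\lambda^R+4K/q$. Since $q$ and $R$ are arbitrary, $h=0$ on $\operatorname{supp}\rho=\operatorname{supp}\mu\times\operatorname{supp}\nu$.

Thus, on this set, the second player cannot gain by changing $y_0$. Symmetrically, the first player cannot gain by changing $x_0$. Lemma 2.1(iii) now gives the extremality condition at time $0$. The set is invariant under shifting $x$ and $y$ separately, so (i) follows.

(ii) By (4.2), for each $N$ there is a constant sequence $a_N$ with $U_N(a_N)\le Nv+K$. If $N$ divides $N'$, then (4.1) gives

$$\frac{N'}N\big(U_N(a_{N'})-K\big)\le U_{N'}(a_{N'})-K\le N'v.$$

Hence a limit point $x_*$ of the sequence $\{a_{j!}\}$ satisfies $U_N(x_*)\le Nv+K$ for all $N$. In the same way there is $y_*\in Y$ with $W_N(y_*)\ge Nv-K$ for all $N$.

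For $z_*=(x_*,y_*)$, the number $Nf_*=S_N(z_*)$ lies between $W_N(y_*)$ and $U_N(x_*)$. Therefore $f_*=v$. By Lemma 2.1(i), (1.4) holds with $c=0$ and $C_0=2K$. □

## 5. Three lemmas on null sets

We write $\operatorname{mes}$ for Lebesgue measure. In the first two lemmas $\Pi$ is a closed ball in a finite-dimensional Euclidean space $\mathcal P$. The first lemma is a standard covering estimate, of the kind used in [18].

**Lemma 5.1.** *Let $\Theta\subset\mathbb R^q$ be compact and let $q'>q$. Let $\Lambda_\theta:\mathcal P\to\mathbb R^{q'}$ be surjective linear maps which depend on $\theta\in\Theta$ in a Lipschitz way. Then, for every Lipschitz map $h:\Theta\to\mathbb R^{q'}$ and every $\delta>0$,*

$$\operatorname{mes}\{V\in\Pi:\ |\Lambda_\theta V+h(\theta)|\le\delta\text{ for some }\theta\in\Theta\}\le C\delta.$$

*The constant $C$ depends on $h$ only through an upper bound for its Lipschitz constant.*

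*Proof.* We may assume that $\delta\le1$. Take a $\delta$-net in $\Theta$ with at most $C\delta^{-q}$ points. Every $V$ in the set under consideration satisfies $|\Lambda_\theta V+h(\theta)|\le C\delta$ at some point of the net. By compactness, the $q'$ singular values of $\Lambda_\theta$ are bounded away from zero. Hence each point of the net accounts for measure at most $C\delta^{q'}$. □

The next lemma bounds a union of exponentially many sets whose measures are exponentially small. No relation between the two exponents is required. The proof uses the fact, familiar from universal coding [8], that a block of a stationary process over a finite alphabet carries only a sublinear amount of information about the law of the process.

**Lemma 5.2.** *Let $A$ be a finite set and let $\mathcal R\subset\Pi\times A^{\mathbb Z}$ be closed. Put $\mathcal R_V=\{\omega:(V,\omega)\in\mathcal R\}$. For a word $w\in A^{[-r,r]}$ let $[w]$ be its cylinder, and put*

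$$\Pi_w=\{V\in\Pi:\ \mathcal R_V\cap[w]\ne\emptyset\}.$$

*Assume that $\operatorname{mes}\Pi_w\le C\lambda^r$ for all $r$ and all $w\in A^{[-r,r]}$. Then, for almost every $V\in\Pi$, every shift-invariant probability measure $\tau$ on $A^{\mathbb Z}$ satisfies $\tau(\mathcal R_V)=0$.*

*Proof.* For an invariant probability measure $\tau$ let $H_s(\tau)$ be the entropy of its distribution on words of length $s$. We use two standard facts [21, Chapters 4 and 8]: $H_s(\tau)/s$ converges to its infimum $\mathsf h(\tau)$, and $\mathsf h$ is affine.

Fix $\epsilon>0$. The set of pairs $(V,\tau)$ with $\tau$ invariant and $\tau(\mathcal R_V)=(\delta_V\otimes\tau)(\mathcal R)\ge\epsilon$ is compact, because $\mathcal R$ is closed. Let $\Pi'$ be its projection to $\Pi$. It suffices to show that $\Pi'$ is null.

Suppose that it is not, and let $P$ be normalized Lebesgue measure on $\Pi'$. A compact subset of a product of compact metric spaces has a Borel selection over its projection, by the theorem of Kuratowski and Ryll-Nardzewski [11, Theorem 12.13]. So there is a Borel family of invariant measures $\tau_V$, $V\in\Pi'$, with $\tau_V(\mathcal R_V)\ge\epsilon$. Put $\bar\tau=\int\tau_V\,dP$.

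For a given $r$, consider the finite partition of $\Pi'$ generated by the sets $\Pi_w$, $w\in A^{[-r,r]}$. For each atom $B$ with $P(B)>0$ put $\tau_B=P(B)^{-1}\int_B\tau_V\,dP$. Define two probability distributions on the pairs $(B,w)$ by

$$P_1(B,w)=P(B)\,\tau_B([w]),\qquad P_2(B,w)=P(B)\,\bar\tau([w]).$$

Since $\bar\tau=\sum_BP(B)\tau_B$, their relative entropy $I_r=\sum P_1\log(P_1/P_2)$ satisfies

$$I_r=H_{2r+1}(\bar\tau)-\sum_BP(B)H_{2r+1}(\tau_B)\le H_{2r+1}(\bar\tau)-(2r+1)\,\mathsf h(\bar\tau).$$

The measure $\bar\tau$ does not depend on $r$. Consequently,

$$I_r=o(r)\quad\text{as }r\to\infty. \tag{5.1}$$

Now let $\mathcal G=\{(B,w):B\subset\Pi_w\}$. If $V\in B$ and $[w]$ meets $\mathcal R_V$, then $(B,w)\in\mathcal G$. Hence $a:=P_1(\mathcal G)\ge\epsilon$. On the other hand,

$$b:=P_2(\mathcal G)=\sum_w\bar\tau([w])\,P(\Pi_w)\le\frac{C\lambda^r}{\operatorname{mes}\Pi'}.$$

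The log sum inequality [6, Theorem 2.7.1], applied to $\mathcal G$ and to its complement, gives

$$I_r\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge\epsilon\log\frac1b-\log2.$$

The right side grows at least linearly in $r$, contrary to (5.1). □

The third lemma uses the observation, going back to Minty [17], that the sum of the identity and a monotone map does not decrease distances.

**Lemma 5.3.** *Let $f\in C^2(\Xi\times D)$ and $N\ge2$. The set of $V\in\mathcal P_N$ with $f+V\in\mathcal A\setminus\mathcal H$ is null.*

*Proof.* Write

$$V=V'+t(|x|^2-|y|^2)+\langle a,x\rangle-\langle b,y\rangle,\qquad u=(a,b),$$

where $V'$ lies in a fixed complementary subspace. By Fubini's theorem we may fix $V'$. Let $S$ and $S^+\subset S$ be the sets of $(t,u)$ for which $f+V$ belongs to $\mathcal A$ and to $\mathcal H$, respectively. Denote their sections by $S_t$ and $S_t^+$.

Fix $t$, and choose a $0$-saddle $z(u)$ for each $u\in S_t$. Let $z(u)=(x,y)$ and $z(u')=(x',y')$. By (2.5), the steady cost for the parameter $u$ is no larger at $(x,y')$ than at $(x',y)$. For the parameter $u'$ the opposite inequality holds. Adding the two inequalities gives

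$$\langle u-u',\,z(u)-z(u')\rangle\le0.$$

Hence, for $s>0$, the map $u\mapsto u-2sz(u)$ does not decrease distances.

Adding $s(|x-x_*|^2-|y-y_*|^2)$ to a cost turns a $0$-saddle $z_*$ into an $s$-saddle. Up to an additive constant in the cost, this operation replaces $(t,u)$ by $(t+s,u-2sz_*)$. So our map sends $S_t$ into $S^+_{t+s}$. Its inverse is $1$-Lipschitz and cannot increase outer measure. If $B_R$ is the closed ball of radius $R$ about $0$ and $\varrho=\max_Z|z|$, we conclude that

$$\operatorname{mes}(S_t\cap B_R)\le\operatorname{mes}(S^+_{t+s}\cap B_{R+2s\varrho}).$$

Integrate over $t\in[-R,R]$ and let $s\to0$. It follows that $S$ and $S^+$ have the same measure in $[-R,R]\times B_R$, for every $R$. □

## 6. Double extremals

In this section $X$ and $Y$ have finitely many corners. Fix a countable family of *charts* whose images cover $X$. A chart of dimension zero is a corner. A chart of positive dimension is the restriction to the closed unit ball of a $C^2$ immersion of a larger open ball, with values in $X$. Fix such a family for $Y$ as well.

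A *pattern* $\pi$ consists of the following data:

- a word $\alpha_0\beta_0\alpha_1\beta_1\cdots\beta_{L-1}\alpha_L$, where $L\ge1$, the set of the $\alpha_i$ is $\{1,\dots,k\}$, and the set of the $\beta_i$ is $\{1,\dots,l\}$;
- charts $\varphi_1,\dots,\varphi_k$ of $X$, of dimensions $m_\alpha$, and charts $\psi_1,\dots,\psi_l$ of $Y$, of dimensions $n_\beta$;
- a rational number $\eta>0$.

There are countably many patterns. We call $k+l$ the *size* of $\pi$.

Put $q=\sum_\alpha m_\alpha+\sum_\beta n_\beta$. Let $\Theta\subset\mathbb R^q$ be the compact set of all $\theta=(s_1,\dots,s_k,t_1,\dots,t_l)$ in the product of the unit balls for which the points $\varphi_\alpha(s_\alpha)$ are at mutual distances at least $\eta$, and so are the points $\psi_\beta(t_\beta)$. For a pair $e=(\alpha,\beta)$ put

$$\zeta_e(\theta)=(\varphi_\alpha(s_\alpha),\psi_\beta(t_\beta)),\qquad Q_e(\theta)=d\varphi_\alpha(s_\alpha)\oplus d\psi_\beta(t_\beta).$$

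The linear map $Q_e(\theta):\mathbb R^{m_\alpha+n_\beta}\to\mathbb R^{m+n}$ is injective.

A sequence $(x,y)\in Z^{\mathbb Z}$ *follows* $\pi$ with parameter $\theta\in\Theta$ if

$$x_i=\varphi_{\alpha_i}(s_{\alpha_i})\quad(0\le i\le L),\qquad y_i=\psi_{\beta_i}(t_{\beta_i})\quad(0\le i<L).$$

For every $L$, each sequence follows some pattern with this $L$. To find one, number the distinct points among $x_0,\dots,x_L$ and among $y_0,\dots,y_{L-1}$, and choose charts containing them.

The word of $\pi$ is a walk in a bipartite graph with $k+l$ vertices and edge set

$$\mathcal E=\{(\alpha_i,\beta_i),\ (\alpha_{i+1},\beta_i):\ 0\le i<L\}.$$

Put $q'=\sum_{(\alpha,\beta)\in\mathcal E}(m_\alpha+n_\beta)$. The *excess* of $\pi$ is

$$\operatorname{ex}\pi=q'-q=\sum_\alpha(\deg\alpha-1)\,m_\alpha+\sum_\beta(\deg\beta-1)\,n_\beta. \tag{6.1}$$

The walk visits every vertex, so all terms of (6.1) are nonnegative and the graph is connected. In particular, $|\mathcal E|\ge k+l-1$. If all the charts of $\pi$ have positive dimension, it follows that

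$$\operatorname{ex}\pi\ge2|\mathcal E|-(k+l)\ge k+l-2. \tag{6.2}$$

For each $e\in\mathcal E$ fix $i\in[0,L)$ and $j\in\{i,i+1\}$ with $e=(\alpha_j,\beta_i)$. For $z=(x,y)$ put $z^e=(\sigma^jx,\sigma^iy)$. If $z$ follows $\pi$ with parameter $\theta$, then $z^e_0=\zeta_e(\theta)$. If $z$ is also a double extremal of a cost $g$, then

$$E_g(z^e)\,Q_e(\theta)=0,\qquad e\in\mathcal E. \tag{6.3}$$

This is a system of $q'$ scalar equations.

**Lemma 6.1.** *For each pattern $\pi$ there is a Borel set $\mathcal B(\pi)\subset C^2(\Xi\times D)$ such that every $g\notin\mathcal B(\pi)$ has the following properties.*

(P1) *If $\operatorname{ex}\pi>4d$, then no double extremal of $g$ follows $\pi$.*

(P2) *Let $\operatorname{ex}\pi>0$ and $\theta\in\Theta$. Let $\rho$ be a shift-invariant probability measure carried by double extremals of $g$ all of whose terms are among the $kl$ points $\zeta_{(\alpha,\beta)}(\theta)$. Then the set of sequences which follow $\pi$ with parameter $\theta$ is $\rho$-null.*

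*Moreover, if $f\in C^2(\Xi\times D)$ and $N\ge2(k+l)-3$, then $f+V\notin\mathcal B(\pi)$ for almost every $V\in\mathcal P_N$.*

*Proof.* By (2.2), for $g=f+V$ and a sequence $z$ which follows $\pi$ with parameter $\theta$, the system (6.3) reads

$$\Lambda_\theta V+\big(E_f(z^e)Q_e(\theta)\big)_{e\in\mathcal E}=0,\qquad\text{where}\quad \Lambda_\theta V=\big(dV(\zeta_e(\theta))\,Q_e(\theta)\big)_{e\in\mathcal E}. \tag{6.4}$$

The map $\Lambda_\theta:\mathcal P_N\to\mathbb R^{q'}$ is Lipschitz in $\theta$. To see that it is surjective, take $e=(\alpha,\beta)$ and a vector $u\in\mathbb R^{m+n}$. The polynomial

$$\langle u,(x,y)-\zeta_e(\theta)\rangle\prod_{\alpha'\ne\alpha}|x-\varphi_{\alpha'}(s_{\alpha'})|^2\prod_{\beta'\ne\beta}|y-\psi_{\beta'}(t_{\beta'})|^2$$

has degree at most $2(k+l)-3$. Its gradient is a positive multiple of $u$ at $\zeta_e(\theta)$ and vanishes at the other points $\zeta_{e'}(\theta)$. Since $Q_e(\theta)$ is injective, surjectivity follows.

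Fix a closed ball $\Pi\subset\mathcal P_N$. We shall take $\mathcal B(\pi)=\mathcal B_1\cup\mathcal B_2$, where $\mathcal B_1=\emptyset$ if $\operatorname{ex}\pi\le4d$ and $\mathcal B_2=\emptyset$ if $\operatorname{ex}\pi=0$.

*The set $\mathcal B_1$.* Let $\operatorname{ex}\pi>4d$. Define $\mathcal B_1$ as the set of all $g$ for which (6.3) holds for some $\theta\in\Theta$ and some $z$ following $\pi$ with parameter $\theta$. This set is closed, by compactness, and (P1) holds outside it.

For such a sequence $z=(x,y)$, let $u\in\mathbb R^{4d}$ consist of the state $\xi_0$ and the covector $p_L$ of $(x,y)$, together with those of $(\sigma x,y)$. Here $p_L$ is computed for $f$. By Lemma 2.1(iii), $u$ lies in the compact set $(\Xi\times\{|p|\le K\})^2$, which does not depend on $V$.

For each of these two sequences, run the state equation forward from time $0$ and equation (2.1) backward from time $L$. Only the controls at the times $0,\dots,L-1$ are used, and these are determined by $\theta$. In this way every $E_f(z^e)$ is expressed as a fixed Lipschitz function of $(\theta,u)$. Thus (6.4) takes the form

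$$\Lambda_\theta V+h(\theta,u)=0$$

with a Lipschitz map $h$. Since $q'>q+4d$, Lemma 5.1 applies with the parameter $(\theta,u)$. Letting $\delta\to0$, we see that $\{V\in\Pi:f+V\in\mathcal B_1\}$ is null.

*The set $\mathcal B_2$.* Let $\operatorname{ex}\pi>0$ and $A=\{1,\dots,k\}\times\{1,\dots,l\}$. For $\omega\in A^{\mathbb Z}$ let $z(\theta,\omega)$ be the sequence with terms $\zeta_{\omega_i}(\theta)$. Let $\Omega$ be the closed set of all $\omega$ whose first components at the times $0,\dots,L$ are $\alpha_0,\dots,\alpha_L$ and whose second components at the times $0,\dots,L-1$ are $\beta_0,\dots,\beta_{L-1}$. Put

$$\mathcal R(g)=\{\omega\in\Omega:\ \text{(6.3) holds with }z=z(\theta,\omega)\text{ for some }\theta\in\Theta\}.$$

The set of pairs $(g,\omega)$ with $\omega\in\mathcal R(g)$ is closed. Define $\mathcal B_2$ as the set of all $g$ such that $\tau(\mathcal R(g))>0$ for some invariant probability measure $\tau$ on $A^{\mathbb Z}$. The invariant measures form a compact set, so $\mathcal B_2$ is a countable union of closed sets.

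For fixed $\theta$, the map $\omega\mapsto z(\theta,\omega)$ is a homeomorphism onto its image and commutes with the shift. A measure $\rho$ violating (P2) would therefore correspond to an invariant measure $\tau$ with $\tau(\mathcal R(g))>0$. Hence (P2) holds outside $\mathcal B_2$.

Put $h(\theta,\omega)=\big(E_f(z(\theta,\omega)^e)\,Q_e(\theta)\big)_{e\in\mathcal E}$. By (2.3), $h$ is Lipschitz in $\theta$, uniformly in $\omega$. By the same inequality,

$$|h(\theta,\omega)-h(\theta,\omega')|\le C\lambda^r\quad\text{if }\omega=\omega'\text{ on }[-r,r].$$

Consider $\mathcal R=\{(V,\omega):V\in\Pi,\ \omega\in\mathcal R(f+V)\}$. Given $w\in A^{[-r,r]}$, fix any $\omega^w\in[w]$. By (6.4), every $V\in\Pi_w$ satisfies

$$|\Lambda_\theta V+h(\theta,\omega^w)|\le C\lambda^r\quad\text{for some }\theta\in\Theta.$$

Since $q'>q$, Lemma 5.1 gives $\operatorname{mes}\Pi_w\le C\lambda^r$, with a constant independent of $r$ and $w$. By Lemma 5.2, the set $\{V\in\Pi:f+V\in\mathcal B_2\}$ is null. As $\Pi$ is arbitrary, the proof is complete. □

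## 7. Proof of Theorem 1.2

All charts now have positive dimension. We have $2(4d+4)-3=8d+5\le N$. So, by Lemmas 5.3 and 6.1, for almost every $V\in\mathcal P_N$ the cost $g=f+V$ lies outside $\mathcal A\setminus\mathcal H$ and outside $\mathcal B(\pi)$ for every pattern $\pi$ of size at most $4d+4$. Fix such a $g$ and assume that $g\notin\mathcal U$. It suffices to prove that $g\in\mathcal A$.

Let $(\mu,\nu)$ be a limit pair of $g$. Let $\mu'$ and $\nu'$ be any ergodic measures carried by $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$. By Proposition 4.1(i), the invariant measure $\rho=\mu'\otimes\nu'$ is carried by double extremals of $g$.

Let $X'$ and $Y'$ be the supports of the distributions of $x_0$ under $\mu'$ and of $y_0$ under $\nu'$. For $\rho$-almost every $(x,y)$, all terms lie in $X'\times Y'$. By the ergodic theorem, $\{x_i:i\ge0\}$ is almost surely dense in $X'$, and $\{y_i:i\ge0\}$ is almost surely dense in $Y'$. For such a sequence the number

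$$\chi(L)=|\{x_0,\dots,x_L\}|+|\{y_0,\dots,y_{L-1}\}|$$

increases to $|X'|+|Y'|$, which may be infinite. Note that $\chi(1)\le3$ and $\chi(L+1)\le\chi(L)+2$.

Suppose first that $|X'|+|Y'|\ge4d+3$. Take one such double extremal and the first $L$ with $\chi(L)\ge4d+3$. The sequence follows a pattern of size $4d+3$ or $4d+4$. By (6.2), the excess of this pattern is greater than $4d$. This contradicts (P1).

Suppose next that $3\le|X'|+|Y'|\le4d+2$. Number the points of $X'$ and $Y'$, and fix charts containing them, a corresponding parameter $\theta$ and a sufficiently small $\eta$. Almost every sequence follows, with this parameter $\theta$, one of the countably many patterns built on these data. One of these patterns is therefore followed with positive probability. Its excess is positive by (6.2), which contradicts (P2).

Thus $X'$ and $Y'$ are singletons. By the ergodic decomposition, $\mu$ and $\nu$ are carried by the constant sequences. Proposition 4.1(ii) gives $g\in\mathcal A$, and hence $g\in\mathcal H$. □

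## 8. Proof of Theorem 1.3

Inequalities (1.4) play the role which strict dissipativity plays in exponential turnpike theorems for one player [7].

Let $z=(x,y)$ be $(f,M)$-good on $[0,T]$. Extend it by $z_*$ outside $[0,T]$, and put $e_i=|z_i-z_*|$. We may assume that $T\ge2$. Let $I=(s,t)$ be nonempty, where $0\le s<t\le T$. Let $z'=(x',y')$ equal $z_*$ on $I$ and $z$ elsewhere. Put $M'=M+K(\lambda^s+\lambda^{T-t})$. By the definition of a good pair and Lemma 2.1(ii),

$$\Delta((x,y'),z')-\Delta((x',y),z')=\Delta((x,y'),z)-\Delta((x',y),z)\le2M'.$$

In the two terms on the left, replace all values outside $I$ by $z_*$. The error is bounded by Lemma 2.1(iv), and the resulting terms are estimated by (2.4). We obtain

$$c\sum_{j\in I}e_j^2\le2M'+2K\sum_{j\in I}\sum_{k\notin I}\lambda^{|j-k|}e_je_k.$$

The inequality $2e_je_k\le\epsilon e_j^2+\epsilon^{-1}e_k^2$, with a small $\epsilon$, now gives

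$$\sum_{j\in I}e_j^2\le C_1\Big(M'+\sum_{k\notin I}\lambda^{\operatorname{dist}(k,I)}e_k^2\Big), \tag{8.1}$$

where $C_1$ depends only on $c$, $K$ and $\lambda$. Taking $I=(0,T)$, we get $\sum_ie_i^2\le C(1+M)$.

Fix $i\in[0,T]$ and put $R=\lfloor\min(i,T-i)/2\rfloor$. Suppose that $R\ge1$. Put $a_0=e_i^2$ and $a_k=e_{i-k}^2+e_{i+k}^2$ for $k\ge1$. For $1\le r\le R$, inequality (8.1) with $I=(i-r,i+r)$ gives

$$\sum_{k<r}a_k\le C_1\Big(M+2K\lambda^R+\sum_{k\ge r}\lambda^{k-r}a_k\Big). \tag{8.2}$$

Choose $\gamma\in(\lambda,1)$ so close to $1$ that

$$\frac\gamma{1-\gamma}\ge1+\frac{C_1}{1-\lambda/\gamma},$$

and put $\Sigma=\sum_{k\ge0}\gamma^ka_k$. Multiply (8.2) by $\gamma^r$ and sum over $r=1,\dots,R$. Since the $a_k$ are bounded, the left side becomes

$$\sum_{k<R}a_k\frac{\gamma^{k+1}-\gamma^{R+1}}{1-\gamma}\ge\frac\gamma{1-\gamma}\,\Sigma-CR\gamma^R.$$

The right side is at most $C(M+\lambda^R)+C_1\Sigma/(1-\lambda/\gamma)$. Therefore $e_i^2\le\Sigma\le C(M+R\gamma^R)$. With $\vartheta=\gamma^{1/5}$ this implies

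$$e_i\le C\big(\sqrt M+\vartheta^i+\vartheta^{T-i}\big).$$

After enlarging $C$, the last bound also holds when $R=0$.

Finally, (1.1) gives

$$|\xi_i-\xi_*|\le C\lambda^i+C\sum_{0\le k<i}\lambda^{i-k}e_k.$$

Young's convolution inequality now yields (1.5), and (1.6) follows because $\vartheta>\lambda$. □

## 9. Proof of Theorem 1.4

The density assertions follow from Theorem 1.2, and $\mathcal U$ is open by Proposition 1.1. It remains to prove that $\mathcal H$ is open. Let $z_*$ be a $c$-saddle of $f$, with $c>0$. We show that every $g$ close enough to $f$ in $C^2$ has a $(c/2)$-saddle close to $z_*$. All limits below are taken as $g\to f$ in $C^2$.

By the implicit function theorem, $\bar\xi$ is of class $C^2$ near $Z$, and $d\bar\xi=(\mathrm{Id}-\partial_\xi G)^{-1}\partial_zG$. For a constant sequence, (2.1) for the cost $g$ gives $p=\partial_\xi g\,(\mathrm{Id}-\partial_\xi G)^{-1}$. Thus $d\bar g(z)=E_g(z)$ on constant sequences, and $\bar g\to\bar f$ in $C^2(Z)$.

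By (2.5), $z_*$ is a critical point of $\bar f|_Z$. The $X$-block of its Hessian is positive definite and the $Y$-block is negative definite, so the Hessian is invertible. Hence $\bar g|_Z$ has a critical point $z_g=(x_g,y_g)\to z_*$.

Choose compactly supported smooth vector fields on $\mathbb R^m$ which are tangent to $X$ and whose values at $x_*$ form a basis of $T_{x_*}X$. Composing their flows for small times, we obtain diffeomorphisms $\phi=\phi_g$ of $\mathbb R^m$ such that

$$\phi(X)=X,\qquad \phi(x_*)=x_g,\qquad \phi\to\mathrm{Id}\ \text{ in }C^2.$$

We let $\phi$ act on sequences term by term. Let $\hat X$ be the convex hull of $X$. For $g$ close to $f$ we have $\phi(\hat X)\times Y\subset D$. For sequences $x\in\hat X^{\mathbb Z}$ which differ from $x_*$ at finitely many times, put

$$\Phi(x)=\Delta_g((\phi x,y_g),z_g)-\Delta_f((x,y_*),z_*).$$

Then $\Phi(x_*)=0$. By Lemma 2.1(iii), the derivative of $\Phi$ with respect to $x_j$ is $\Psi(\sigma^jx)$, where

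$$\Psi(x)=E^X_g(\phi x,y_g)\,d\phi(x_0)-E^X_f(x,y_*)$$

and $E^X$ denotes the first $m$ components of $E$.

Put $\epsilon_k=\sup|\partial_k\Psi|$. We have $E_g=E_f+E_{g-f}$. The second term and its derivatives tend to zero uniformly, while $E_f$ and $\partial_kE_f$ are uniformly continuous on $D^{\mathbb Z}$. Hence $\Psi(x_*)\to0$ and $\epsilon_k\to0$ for each $k$. Since also $\epsilon_k\le C\lambda^{|k|}$, it follows that $\sum_k\epsilon_k\to0$.

The covector $\Psi(x_*)$ vanishes on $T_{x_*}X$, because $z_*$ and $z_g$ are critical points. For $u\in X$, the component of $u-x_*$ normal to $T_{x_*}X$ has length at most $C|u-x_*|^2$. Integrating the derivative of $\Phi$ along the segment from $x_*$ to a sequence $x\in X^{\mathbb Z}$, we get

$$|\Phi(x)|\le C|\Psi(x_*)|\sum_j|x_j-x_*|^2+\sum_{j,k}\epsilon_k|x_{j+k}-x_*|\,|x_j-x_*|\le o(1)\sum_j|x_j-x_*|^2,$$

uniformly in $x$. By (2.4), for $g$ close to $f$,

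$$\Delta_g((\phi x,y_g),z_g)\ge(c-o(1))\sum_j|x_j-x_*|^2\ge\frac c2\sum_j|\phi(x_j)-x_g|^2.$$

Since $\phi$ maps $X$ onto $X$, this is the first inequality of (2.4) for $g$, $z_g$ and $c/2$. The second follows in the same way. By Lemma 2.2, $z_g$ is a $(c/2)$-saddle of $g$. □

The proof also shows that, on such manifolds, the constants of Theorem 1.3 can be chosen uniformly in a neighborhood of each $f\in\mathcal H$.

## 10. Proof of Theorem 1.5

Fix a pattern $\pi$ and an integer $N\ge\max\{2,\,2(k+l)-3\}$. Condition on the coefficients of $V$ of degree greater than $N$, and absorb the corresponding part of the series into $f$. The rest of $V$ is a random element of $\mathcal P_N$ with a density, so Lemmas 5.3 and 6.1 apply. There are countably many patterns. Hence, with probability one, $g=f+V$ lies outside $\mathcal A\setminus\mathcal H$ and outside all the sets $\mathcal B(\pi)$. Fix such a $g$.

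We claim that no limit pair $(\mu,\nu)$ of $g$ satisfies

$$\mu\{x_0\ne x_1\}>0\quad\text{and}\quad\nu\{y_0\notin Y_0\}>0. \tag{10.1}$$

Suppose that one does. Choose ergodic measures $\mu'$ and $\nu'$, carried by $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$, which also satisfy (10.1). Define $\rho$, $X'$ and $Y'$ as in Section 7. Every element of $\operatorname{supp}\mu'\times\operatorname{supp}\nu'$ is a double extremal of $g$. We distinguish three cases. In the last two we use the fact that, if a sequence of events all have the same positive probability, then with positive probability infinitely many of them occur.

*Case 1: $X'$ and $Y'$ are finite.* The event $\{x_0\ne x_1,\ y_0\notin Y_0\}$ has positive $\rho$-measure. As in Section 7, on a subset of positive measure the sequences follow one pattern, with one parameter $\theta$ which represents all the points of $X'$ and $Y'$. In this pattern the vertex $\beta_0$ has degree at least two and a chart of positive dimension. By (6.1) the excess is positive, which contradicts (P2).

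*Case 2: $Y'$ is infinite.* There are $y\in\operatorname{supp}\nu'$ and times $0\le i_1<i_2<\cdots$ such that the points $y_{i_s}$ are distinct and are not corners. Some $x\in\operatorname{supp}\mu'$ satisfies $x_{i_s}\ne x_{i_s+1}$ for infinitely many $s$. For large $L$, the patterns followed by $(x,y)$ then have arbitrarily many vertices of degree at least two with charts of positive dimension. By (6.1), this contradicts (P1).

*Case 3: $Y'$ is finite and $X'$ is infinite.* There is $b\notin Y_0$ with $\nu'\{y_0=b\}>0$. Choose $x\in\operatorname{supp}\mu'$ and times $0\le i_1<i_2<\cdots$ such that the points $x_{i_s}$ are distinct. Some $y\in\operatorname{supp}\nu'$ satisfies $y_{i_s}=b$ for infinitely many $s$. The degree of the vertex representing $b$ then tends to infinity with $L$. This again contradicts (P1).

The claim is proved. The same argument applies with the players exchanged; in Cases 1 and 2 one uses that $x_{i+1}$ is adjacent to both $y_i$ and $y_{i+1}$.

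Suppose that the first relation of (i) fails. Then $\operatorname{osc}(x^j)$ and $\operatorname{dev}(y^j)$ are bounded away from zero along a subsequence. A limit pair of this subsequence satisfies

$$\int|x_1-x_0|\,d\mu>0,\qquad \int\operatorname{dist}(y_0,Y_0)\,d\nu>0,$$

and hence satisfies (10.1). This is impossible. The second relation of (i) is proved in the same way.

Finally, suppose that $\min\{\operatorname{dev}(x^j),\operatorname{dev}(y^j)\}$ does not tend to zero. Then some limit pair satisfies $\mu\{x_0\notin X_0\}>0$ and $\nu\{y_0\notin Y_0\}>0$. By the claim and its symmetric form, both measures are carried by the constant sequences. Proposition 4.1(ii) gives $g\in\mathcal A$, and so $g\in\mathcal H$. This proves (ii). □

## 11. Examples

Let $\mathbb S\subset\mathbb R^2$ be the unit circle, and fix $e\in\mathbb S$. In Examples 11.2 and 11.3 the game has the form (1.3), and the cost is written as a function of two consecutive controls $(x,y)$ and $(x',y')$.

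**Example 11.1.** Let $X=Y=\mathbb S$. For $f=\langle x,y\rangle$ we have $\Gamma_T=2T$, so $f\in\mathcal U$. The cost $|x-e|^2-|y-e|^2$ belongs to $\mathcal H$. Thus both alternatives of Theorem 1.4 occur on nonempty open sets.

**Example 11.2.** Let $X=Y=\mathbb S$ and $f=|x+x'|^2-|y'-e|^2$. The pair $x_i=(-1)^ie$, $y_i=e$ is $(f,0)$-good on every interval, so $f\notin\mathcal U$.

If $|V|<1$ on $D$, then $f+V\notin\mathcal A$. Indeed, against any constant strategy of the opponent, the first player saves at least $2$ per step by alternating instead of standing still. In particular $f\notin\mathcal U\cup\mathcal H$, so Theorem 1.2 cannot hold for every $V$. By that theorem, almost every small polynomial perturbation of this game has a linearly growing duality gap.

**Example 11.3.** Let $X=\mathbb S$, $Y=[0,1]$ and $f=|x+x'|^2+y'$. Suppose that $|V|<1$ and $|dV|<1$ on $D$. Then the constant $1$ is a dominant strategy of the second player. Together with a best reply it forms an $(f+V,0)$-good pair on every interval. As in Example 11.2, $f+V\notin\mathcal A$. So Theorem 1.2 fails for sets with corners.

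The same argument applies to $Y=\mathbb S$ and $f=|x+x'|^2-|y'-e|$, with the dominant strategy $e$. So the theorem also fails for costs which are merely Lipschitz.

**Example 11.4.** Let $X=Y=\mathbb S$, let $\Xi$ be the unit disc, and let $G(\xi,z)=-\xi$. Then (1.1) holds only with $\lambda=1$. Take $f=|x-\xi|^2-|y-e|^2$ and the initial state $e$.

Each of the two static games $f(\pm e,\cdot)$ has the strict nondegenerate saddle point $(\pm e,e)$. These saddle points persist when a $C^2$-small potential $V$ is added. Playing them alternately gives an $(f+V,0)$-good pair of period two on every interval. Thus the strict contraction in (1.1) cannot be replaced by nonexpansiveness.

## References

[1] S. Aubry and P. Y. Le Daeron, *The discrete Frenkel-Kontorova model and its extensions I*, Physica D **8** (1983), 381–422.

[2] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, Philadelphia, 1999.

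[3] D. A. Carlson and A. Haurie, *A turnpike theory for infinite-horizon open-loop competitive processes*, SIAM J. Control Optim. **34** (1996), 1405–1419.

[4] A. Cohen and A. Zitridis, *Turnpike estimates and limiting behavior for N-player differential games under displacement monotonicity*, arXiv:2611.31906, 2026.

[5] G. Contreras, *Ground states are generically a periodic orbit*, Invent. Math. **205** (2016), 383–412.

[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, NJ, 2006.

[7] T. Damm, L. Grüne, M. Stieler and K. Worthmann, *An exponential turnpike theorem for dissipative discrete time optimal control problems*, SIAM J. Control Optim. **52** (2014), 1935–1957.

[8] L. D. Davisson, *Universal noiseless coding*, IEEE Trans. Inform. Theory **19** (1973), 783–795.

[9] J. Du, X. Su and P. Thieullen, *$C^2$-generic periodicity and hyperbolicity of Aubry sets*, arXiv:2612.20702, 2026.

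[10] S. Hall, F. Dörfler and T. Faulwasser, *System-theoretic analysis of dynamic generalized Nash equilibria: turnpikes and dissipativity*, preprint, 2025.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] X. Li, F. Wu and X. Zhang, *Turnpike properties for zero-sum stochastic linear quadratic differential games of Markovian regime switching system*, arXiv:2509.09358, 2025.

[13] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity **9** (1996), 273–310.

[14] J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z. **207** (1991), 169–207.

[15] L. W. McKenzie, *Turnpike theory*, Econometrica **44** (1976), 841–865.

[16] T. Meyerovitch and A. Young, *Non-alternating mean payoff games*, arXiv:2505.02183, 2025.

[17] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

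[18] T. Sauer, J. A. Yorke and M. Casdagli, *Embedology*, J. Statist. Phys. **65** (1991), 579–616.

[19] J. Sun and J. Yong, *Long-time behavior of zero-sum linear-quadratic stochastic differential games*, arXiv:2406.02089, 2024.

[20] E. Trélat and E. Zuazua, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342, 2025.

[21] P. Walters, *An Introduction to Ergodic Theory*, Springer, New York, 1982.

[22] A. J. Zaslavski, *The turnpike property for dynamic discrete time zero-sum games*, Abstr. Appl. Anal. **4** (1999), 21–48.

[23] A. J. Zaslavski, *Turnpike Properties in the Calculus of Variations and Optimal Control*, Springer, New York, 2006.

[24] A. J. Zaslavski, *The existence and structure of approximate solutions of dynamic discrete time zero-sum games*, J. Nonlinear Convex Anal. **12** (2011), 49–68.

[25] A. J. Zaslavski, *Two turnpike results for dynamic discrete time zero-sum games*, J. Nonlinear Convex Anal. **14** (2013), 687–717.
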